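# High-Probability PL-SGD without Clipping: When Markovian Sampling Lightens Heavy Tails

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider stochastic gradient descent (SGD) on a smooth Polyak–Łojasiewicz (PL) objective when the samples come from a Markov chain and the noise has only a stationary $p$-th moment, $p\in(1,2]$. The existing guarantee uses clipped blocks and has order $(\tau/T)^{2(p-1)/p}$ after $T$ transitions. It is optimal for the worst chain with mixing time $\tau$. We ask on which chains clipping can be dropped.

We show that a chain can raise the tail index of its own noise. For $r\ge p$, averaging over $\tau$ steps maps $L^p$ boundedly into $L^r$ if and only if $\pi(A)^{1-1/p}\lesssim \mathbb P(\text{hit }A\text{ in }\tau\text{ steps})^{1-1/r}$ for all sets $A$. This equivalence holds for every stationary Markov chain. Under the same condition, ordinary SGD obeys a uniform-in-time bound of the form expected from $T/\tau$ independent samples with $r$ moments. The condition is also necessary for that bound, up to logarithms.

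On the $D$-dimensional discrete torus, the sharp index is $p(D-2)/(D-2p)$ when $p<D/2$. When $p\ge D/2$, unclipped SGD attains the light-tailed rate $\widetilde O(\tau/T)$ with logarithmic dependence on the confidence level.

## 1 Introduction

In random-walk decentralized learning, and in optimization driven by Markov chain Monte Carlo, gradients are evaluated along a Markov chain $(Z_k)$ with invariant law $\pi$. The basic recursion is

$$x_{k+1}=x_k-\alpha_k\,g(x_k,Z_k),\qquad \int g(x,z)\,\pi(dz)=\nabla f(x).\tag{1}$$

Sarkar, Chakrabartty and Aggarwal [1] study this model for PL objectives. When the noise envelope is uniform over states, they show that (1) has error $\widetilde O(\tau/k)$ with high probability. Under a stationary $p$-th moment, they replace (1) by a clipped block method, because rare outliers can make the error of (1) polynomial in the inverse failure probability $1/\delta$. Their method has error $\widetilde O((\tau/k)^{2(p-1)/p})$ after $k$ transitions, and a sticky chain shows that this is optimal.

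The sticky chain stays at each outlier for a whole mixing time. A random walk on a ring behaves differently. In one mixing time it has a constant chance of visiting any given node, and it then spends about the stationary fraction of its time there. This suggests the following question.

> For which chains does ordinary SGD see lighter tails than the stationary law has, and when is clipping unnecessary?

The answer is determined by the probabilities of hitting small sets.

### 1.1 Technical challenge and proof novelty

**The limitation of mixing arguments.** Mixing bounds separate blocks that are far apart. Inside a block they give only Jensen's inequality, so a block average inherits $p$ moments and no more. Any gain must come from the motion of the chain before it mixes.

**Our approach: duality in both directions of time.** We test a block average against a functional $\Phi$ of the path. This produces the functions $\mathbb E[\Phi\mid Z_t=z]$. By the Markov property, each is obtained by conditioning first on the past and then on the future. Two maximal inequalities show that their high level sets are rarely hit, and the hitting condition then shows that these sets have small measure. Neither reversibility nor a Dirichlet form is needed.

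### 1.2 Contributions

1. We characterize the moment gain of block averages for every stationary Markov chain, with no logarithmic loss (Theorem 1).
2. We prove a uniform-in-time bound for (1) when both the size and the Lipschitz constant of the noise are only $p$-integrable (Theorem 2).
3. We prove that the hitting condition is necessary for this bound, up to logarithms (Theorem 3).
4. We compute the gain for diffusive chains and show that it is sharp on tori (Corollaries 1 and 2).

## 2 Related work

The table lists stochastic terms after $k$ transitions, omitting logarithms and problem constants. Here $p_*=p(D-2)/(D-2p)>p$.

| Work | Chain | Noise | Method | Error |
|---|---|---|---|---|
| [1] | any | bounded envelope | SGD | $\tau/k$ |
| [1] | any | $p$-th moment | clipped blocks | $(\tau/k)^{2-2/p}$ |
| Here | any | $L^p$ envelope | SGD | $\delta^{-2/p}(\tau/k)^{2-2/p}$ |
| Here | torus, $D>2p$ | $L^p$ envelope | SGD | $\tau/k+\delta^{-2/p_*}(\tau/k)^{2-2/p_*}$ |
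| Here | torus, $D\le2p$ | $L^p$ envelope | SGD | $\tau/k$ |

**Closest PL-SGD comparison.** The light-tailed theorem of [1] improves the $\tau^2/k$ bound of Kar et al. [2]. Both apply to finite chains, but their constants involve the largest noise over all states. Under an $L^p$ bound, this can be polynomial in the number of states. Even [3] proves expectation bounds for random-walk SGD. Agrawal, Maguluri and Zubeldia [4] study the tails of stochastic approximation with a finite Markov component and heavy-tailed martingale noise.

**Unclipped methods and averages.** Recent analyses of ordinary SGD with conditionally unbiased heavy-tailed noise include [5, 6]. For Markov chain averages of $L^p$ functions, [7, 8] establish the worst-case mean error $T^{-(p-1)/p}$. In these results the moment order of a single sample sets the rate.

**Potential theory.** Several ideas below are classical.

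- For Brownian motion, potentials in $L^p(\mathbb R^D)$ with $p>D/2$ have exponentially integrable additive functionals, by Khas'minskii's lemma [9, 10].
- Dimension-dependent tail transitions occur for random walks in heavy-tailed scenery [11].
- The use of capacities of level sets is due to Maz'ya [12].
- The composition of two conditional expectations is Rota's device [13].
- The Poisson correction in Appendix B is standard [14].

To our knowledge, the equivalence for general chains and its consequences for SGD are new.

**Scope of the comparison.** The clipped method of [1] needs no Lipschitz oracle and no envelope common to all query points. We need both, as does the SGD theorem of [1]. Our lower bounds concern recursion (1), not arbitrary algorithms. We do not optimize the dependence on $L/\mu$.

## 3 Problem formulation and assumptions

Write $\Delta(x)=f(x)-\inf f$ and $\Delta_k=\Delta(x_k)$, with $x_0$ deterministic. The conjugate exponent of $q$ is $q'$. Norms of functions of the state are taken under $\pi$.

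**Assumption 1 (Objective).** The function $f:\mathbb R^d\to\mathbb R$ is bounded below and $L$-smooth, and $\|\nabla f\|^2\ge2\mu\Delta$.

Smoothness gives $\|\nabla f\|^2\le 2L\Delta$, so $\sqrt\Delta$ is $\sqrt{L/2}$-Lipschitz.

**Assumption 2 (Exogenous chain).** The chain has kernel $P$ on a measurable space, and $Z_0\sim\pi$. For an integer $\tau\ge1$,
$$\sup_z\|P^m(z,\cdot)-\pi\|_{\rm TV}\le2^{-\lfloor m/\tau\rfloor},\qquad m\ge0.$$

**Assumption 3 (Integrable envelope).** Fix $p\in(1,2]$. The noise $\xi(x,z)=g(x,z)-\nabla f(x)$ is measurable and has mean zero under $\pi$. There are $\sigma>0$, $\nu,L_g\ge0$ and a function $\varphi\ge0$ with $\|\varphi\|_p\le1$ such that
$$\|\xi(x,z)\|\le\varphi(z)\big(\sigma+\nu\sqrt{\Delta(x)}\big),\qquad \|\xi(x,z)-\xi(y,z)\|\le L_g\,\varphi(z)\|x-y\|.$$

**Remark 1 (Scope of the model).** The case $\varphi\equiv1$ is the ABC envelope for $g$ in [1]. Fresh oracle randomness $U_k$ is covered by taking $(Z_k,U_k)$ as the state. An arbitrary initial state is covered by waiting $\tau\lceil\log_2(1/\delta)\rceil$ transitions before the first update, which adds $\delta$ to the failure probability.

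Define the capacity of a set by
$$\operatorname{cap}(A)=\mathbb P(Z_t\in A\text{ for some }0\le t<\tau).$$

**Assumption 4 (Hitting inequality).** There are $\kappa_1,\kappa_2\ge0$ and $r_1,r_2\in[p,\infty]$ such that, for every measurable $A$,
$$\pi(A)^{1-1/p}\le\Psi(\operatorname{cap}(A)),\qquad \Psi(t):=\kappa_1t^{1-1/r_1}+\kappa_2t^{1-1/r_2}.\tag{2}$$

**Remark 2 (Role of the hitting inequality).** Taking $A$ to be the whole space gives $\kappa:=\Psi(1)\ge1$. Every chain satisfies (2) with $\Psi(t)=t^{1-1/p}$, since $\operatorname{cap}(A)\ge\pi(A)$. The sticky chains of [1] have $\operatorname{cap}(A)\asymp\pi(A)$, so they allow no uniform improvement. The second term of $\Psi$ lets very small sets behave differently from larger ones.

We use the stepsize $\alpha_k=a/(k+K_0)$, where $a\ge2/\mu$ and $K_0$ is a positive integer multiple of $\tau$.

## 4 Sharp upper and lower bounds

### 4.1 Moment gain for a general chain

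Let $S(\varphi)=\tau^{-1}\sum_{t=0}^{\tau-1}\varphi(Z_t)$.

**Theorem 1 (Moment gain is equivalent to hitting).** *Let $(Z_t)$ be any stationary Markov chain, let $\tau\ge1$ be any integer, and let $r_1,r_2\in[p,\infty)$.*

*(a) If (2) holds, then for every nonnegative $\varphi\in L^p(\pi)$ there is a decomposition*
$$S(\varphi)=S^{(1)}+S^{(2)},\qquad \|S^{(i)}\|_{r_i}\le8r_i^2\kappa_i\|\varphi\|_p.$$

*(b) If every indicator $\varphi$ admits such a decomposition with $\|S^{(i)}\|_{r_i}\le\kappa_i\|\varphi\|_p$, then (2) holds.*

The proof is given in Appendix A. In particular, the norm of $S:L^p\to L^r$ equals
$$\sup_{\pi(A)>0}\frac{\pi(A)^{1-1/p}}{\operatorname{cap}(A)^{1-1/r}}$$
up to the factor $8r^2$.

### 4.2 Upper bound for ordinary SGD

For $N\ge1$ and $\zeta\in(0,1/16]$, put $u=\log(1/\zeta)$ and
$$\mathcal E(N,\zeta)=\sum_{i=1}^2\kappa_i\left[\sqrt{\frac uN}+\Big(r_i\wedge\log\frac N\zeta\Big)^2\,\frac uN\Big(\frac N\zeta\Big)^{1/r_i}\right].$$
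For $\delta\in(0,1)$, define
$$N_k=\frac{k+K_0}\tau,\qquad \delta_k=\frac{\delta}{4\,(2+\log_2(N_k/N_0))^2},\qquad \mathcal E_k=\mathcal E(N_k,\delta_k).$$

**Theorem 2 (Unclipped high-probability bound).** *Suppose Assumptions 1–4 hold. There are $c,C>0$, depending only on $a,\mu,L,\nu,L_g,p$, with the following property. Whenever $K_0$ and $\delta$ satisfy $\sup_k\mathcal E_k\le c$, with probability at least $1-\delta$,*
$$\Delta_k\le C\Big(\frac{K_0}{k+K_0}\Big)^3\Delta_0+C\sigma^2\mathcal E_k^2\qquad\text{for all }k\ge0.\tag{3}$$

The proof is given in Appendix B.

**Remark 3 (Rate and admissible offsets).** Let $\Lambda_k=\log(eN_k/\delta)$. Since $\delta/\delta_k\lesssim\Lambda_k^2$ and $\log(N_k/\delta_k)\lesssim\Lambda_k$,
$$\mathcal E_k\lesssim\Lambda_k^5\left[\frac\kappa{\sqrt{N_k}}+\frac{\Psi(\delta/N_k)}\delta\right].\tag{4}$$
If $N_k=vN_0$, then $\Lambda_k\le\Lambda_0(1+\log v)$, and the bracket is at most $v^{-(1-1/p)}$ times its initial value. Hence
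$$\sup_k\mathcal E_k\le C_p\Lambda_0^5\left[\frac\kappa{\sqrt{N_0}}+\frac{\Psi(\delta/N_0)}\delta\right].\tag{5}$$
Every sufficiently large $K_0$ is therefore admissible.

Taking $\Psi(t)=\kappa t$ shows that **clipping is unnecessary when $\operatorname{cap}(A)\ge\pi(A)^{1-1/p}/\kappa$ for all $A$.** An offset $K_0=\widetilde O(\kappa^2\tau)$ is then admissible. The stochastic term is $\widetilde O(\kappa^2\sigma^2\tau/k)$, and $\delta$ enters only through logarithms.

### 4.3 A converse for every chain

**Theorem 3 (Necessity of the hitting inequality).** *Suppose Assumption 2 holds. Fix $a\ge2$ and a function $\Psi$ of the form in (2), with $\kappa=\Psi(1)\ge1$. Suppose that, for some $c,C$, the conclusion of Theorem 2 holds for $f(x)=x^2/2$, $x_0=0$, and every oracle satisfying Assumption 3 with $\sigma=1$ and $\nu=L_g=0$. Then, whenever $\pi(A)>0$,*
$$\pi(A)^{1-1/p}\le C'\kappa\,\log^{10}\!\Big(\frac e{\operatorname{cap}(A)}\Big)\,\Psi(\operatorname{cap}(A)),$$
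*where $C'$ depends only on $c,C,p$.*

The proof is given in Appendix C. For bounded $\kappa$, the hitting inequality and the SGD guarantee are thus equivalent up to logarithms.

## 5 Diffusive chains

Define
$$p_*=\frac{p(D-2)}{D-2p}\quad\text{if }D>2p,\qquad p_*=\infty\quad\text{if }D\le2p.$$

**Corollary 1 (Effective tail index).** *Suppose Assumptions 1–3 hold and, for all $z$ and $A$,*
$$P^t(z,A)\le C_0(\tau/t)^{D/2}\pi(A),\qquad 1\le t\le\tau.\tag{6}$$
*Then an offset $K_0=\widetilde O(\tau\delta^{-1/(p_*-1)}+\delta^{-1/(p-1)})$ is admissible, and the stochastic term in (3) is*
$$\sigma^2\,\widetilde O\!\left(\frac\tau k+\delta^{-2/p_*}\Big(\frac\tau k\Big)^{2-2/p_*}+\delta^{-2/p}\Big(\frac1k\Big)^{2-2/p}\right).\tag{7}$$
*If every state has mass at least $c_0\tau^{-D/2}$, the last term in each expression can be deleted. The hidden constants may also depend on $C_0,c_0,D$.*

Condition (6) holds for a Gaussian random walk with small steps on the continuous torus. It is preserved when fresh oracle randomness is appended to the state. In (7), the term with the original index $p$ is the rate for $k$ independent samples and contains no mixing time.

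**Corollary 2 (Sharpness on tori).** *Consider lazy simple random walk on $\mathbb Z_n^D$, with $\tau\asymp n^2$. Under Assumptions 1–3, the stochastic term in (3) has the following order, up to logarithms and with constants independent of $n$.*

| Range | Stochastic term divided by $\sigma^2$ |
|---|---|
| $p<\frac{2D}{D+2}$ | $\delta^{-2/p_*}(\tau/k)^{\frac{2(p-1)}p\cdot\frac D{D-2}}$ |
| $\frac{2D}{D+2}\le p<\frac D2$ | $\tau/k+\delta^{-2/p_*}(\tau/k)^{2-2/p_*}$ |
| $p\ge\frac D2$ | $\tau/k$ |

*Conversely, let $p<D/2$ and $a\ge2$. There is $c=c(D,p)>0$ such that the following holds for $\delta\le1/6$ and every integer $N\ge K_0/\tau$ with $n^{2-D}\le\delta/N\le c$. Some oracle for $f(x)=x^2/2$ satisfies Assumption 3 and*
$$\mathbb P\Big(\max_{N\tau\le k\le2N\tau}\Delta_k\ge c\,\sigma^2\delta^{-2/p_*}N^{-(2-2/p_*)}\Big)\ge\delta.\tag{8}$$

Both corollaries are proved in Appendix D. On rings and two-dimensional tori, no $p>1$ requires clipping. In dimension three, the rate $\tau/k$ begins at $p=6/5$, where the exponent in [1] is $1/3$. Logarithmic confidence begins exactly at $p=3/2$.

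**Remark 4 (The term $\tau/k$).** The eigenfunction $\cos(2\pi z_1/n)$ has covariances $\frac12(1-2\varepsilon)^{|t-s|}$ with $\varepsilon\asymp1/\tau$. These are half the covariances of the two-state example in [1, Theorem 2]. The expectation lower bound $\Omega(\sigma^2\tau/k)$ proved there depends only on covariances, so it also holds on large tori.

**Remark 5 (Thinning destroys the gain).** The chain $P^\tau$ has mixing time one. Apply Lemma 6 below to it, with $\varphi=\pi(A)^{-1/p}\mathbf 1_A$ and $\pi(A)\asymp\delta/N$. For $n^{-D}\le\delta/N\le c$, this gives (8) with $p$ in place of $p_*$, in every dimension. SGD therefore loses the gain if it keeps only one sample per mixing time.

## 6 Proof roadmap

**Moment gain.** Appendix A bounds the adjoint of block averaging and concludes by duality.

**Upper bound.** Appendix B works on epochs over which $k+K_0$ doubles. Lemma 1 converts Theorem 1 into truncated moment bounds. Lemmas 2 and 3 construct and control a martingale. Lemmas 4 and 5 show that $\sqrt\Delta$ contracts by a factor of three per epoch, up to an error $O(\sigma\mathcal E)$. Blocks and truncation appear only in the analysis.

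**Lower bounds.** Lemma 6 shows that one large block forces a large iterate. It yields both Theorem 3 and (8).

## 7 Conclusion

The tail index seen by SGD depends on the chain as well as on the stationary law of the noise. Hitting probabilities determine this index. On low-dimensional tori it is infinite, and ordinary SGD attains the light-tailed rate. We have not determined the optimal logarithmic factors, or whether $r^2$ can be replaced by $r$ in Theorem 1.

## Appendix A. Proof of Theorem 1: moment gain

In all proofs we start the chain from $\pi$ at time $-\tau$. This leaves the law of $(Z_t)_{t\ge0}$ unchanged.

For (b), the variable $S(\mathbf 1_A)$ has mean $\pi(A)$ and vanishes outside an event of probability $\operatorname{cap}(A)$. Hölder's inequality on that event gives
$$\pi(A)\le\sum_i\kappa_i\,\pi(A)^{1/p}\operatorname{cap}(A)^{1/r_i'},$$
which is (2).

For (a), let $\Phi\ge0$ be a bounded function of $(Z_0,\dots,Z_{\tau-1})$. Choose bounded functions $h_t\ge0$ with $h_t(Z_t)=\mathbb E[\Phi\mid Z_t]$, and put $h=\tau^{-1}\sum_{t=0}^{\tau-1}h_t$. Then
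$$\mathbb E[\Phi\,S(\varphi)]=\int\varphi h\,d\pi\le\|\varphi\|_p\|h\|_{p'}.\tag{9}$$
All maxima over $t$ below run over $0\le t<\tau$.

**Two maximal inequalities.** Let $\Phi_t=\mathbb E[\Phi\mid Z_0,\dots,Z_t]$ and $\Phi^*=\max_t\Phi_t$. The past and the future are independent given $Z_t$, so
$$h_t(Z_t)=\mathbb E[\Phi_t\mid Z_t,\dots,Z_{\tau-1}]\le\mathbb E[\Phi^*\mid Z_t,\dots,Z_{\tau-1}].$$
The right side is a martingale in reversed time. For $1<r<\infty$, Doob's inequality in $L^{r'}$ has constant $r$. Applying it twice gives
$$\big\|\max_t h_t(Z_t)\big\|_{r'}\le r\|\Phi^*\|_{r'}\le r^2\|\Phi\|_{r'}.$$

**Averaging over shifts.** For $|j|<\tau$, let $H_j=\max_t h_t(Z_{t+j})$. By stationarity, each $H_j$ obeys the preceding bound. For $0\le s<\tau$, we have $h_t(Z_s)\le H_{s-t}$. Hence $h^*:=\max_th(Z_t)$ is at most $\tau^{-1}\sum_{|j|<\tau}H_j$, and
$$\|h^*\|_{r'}\le2r^2\|\Phi\|_{r'}.\tag{10}$$

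**Level sets.** By definition, $\operatorname{cap}(\{h>v\})=\mathbb P(h^*>v)$. Using (2), the triangle inequality in $\ell^{p'}$, and $r_i'\le p'$,
$$\begin{aligned}\|h\|_{p'}&\le2\Big(\sum_{j\in\mathbb Z}2^{jp'}\pi(h>2^j)\Big)^{1/p'}\\&\le2\sum_i\kappa_i\Big(\sum_{j\in\mathbb Z}2^{jr_i'}\,\mathbb P(h^*>2^j)\Big)^{1/r_i'}\le4\sum_i\kappa_i\|h^*\|_{r_i'}.\end{aligned}$$
The last step uses $\sum_{j:2^j<v}2^{jq}\le2v^q$ for $q\ge1$.

**Duality.** Combine this bound with (9) and (10), applied to $|\Phi|$. For every bounded $\Phi$,
$$|\mathbb E[\Phi\,S(\varphi)]|\le\sum_iM_i\|\Phi\|_{r_i'},\qquad M_i=8r_i^2\kappa_i\|\varphi\|_p.$$
By Hahn–Banach, the functional $(\Phi,\Phi)\mapsto\mathbb E[\Phi S(\varphi)]$ extends to $L^{r_1'}\times L^{r_2'}$ and remains dominated by $(F_1,F_2)\mapsto\sum_iM_i\|F_i\|_{r_i'}$. The extension is represented by variables $S^{(i)}$ with $\|S^{(i)}\|_{r_i}\le M_i$. Testing against bounded $\Phi$ shows that their sum is $S(\varphi)$. ∎

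## Appendix B. Proof of Theorem 2: unclipped upper bound

Constants $C$ depend only on $a,\mu,L,\nu,L_g,p$. Set
$$\psi=1+\varphi,\qquad R(x)=\sigma+\sqrt{\Delta(x)},\qquad \mathcal F_j=\sigma(Z_t:t<j\tau).$$
For block $j$, define $y_j=x_{j\tau}$, $n_j=j+N_0$, $\eta_j=a/n_j$, and
$$S_j=\frac1\tau\sum_{t=j\tau}^{(j+1)\tau-1}\psi(Z_t)\ge1,\qquad \Xi_j(x)=\frac1\tau\sum_{t=j\tau}^{(j+1)\tau-1}\xi(x,Z_t).$$
The iterate $y_j$ is $\mathcal F_j$-measurable.

The following lemmas concern one epoch. Fix an integer $N\ge N_0$ and $\zeta\le1/16$, and put
$$I=\{j:N\le n_j<2N\},\quad u=\log(1/\zeta)\ge2,\quad \mathcal E=\mathcal E(N,\zeta),\quad \lambda=\frac{256N\mathcal E}u.$$

**Lemma 1 (Truncated block moments).** *We have*
$$\mathbb E(S_0\wedge\lambda)^2\le\lambda^2u/N,\qquad \mathbb E(S_0-\lambda)_+^p\le\lambda^p\zeta/N.$$

*Proof.* Capacities are at most one, so (2) persists when $r_i$ is lowered to a finite $s_i\in[p,r_i]$. Since $\|\psi\|_p\le2$, Theorem 1 gives $S_0\le\max(T_1,T_2)$, where $T_i=2|S^{(i)}|$ and $\|T_i\|_{s_i}\le32s_i^2\kappa_i$.

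First take $s_i=r_i\wedge2$. Then $\lambda\ge256\kappa_i(N/u)^{1/s_i}$. This follows from the first term of $\mathcal E$ if $r_i\ge2$, and from the second otherwise. Thus $\mathbb E(T_i/\lambda)^{s_i}\le u/(2N)$. The inequality $(v\wedge1)^2\le v^{s_i}$ gives the first claim.

Next take $s_i=r_i\wedge\log(N/\zeta)$. Since $(N/\zeta)^{1/s_i}\le e(N/\zeta)^{1/r_i}$, we have $\lambda\ge64s_i^2\kappa_i(N/\zeta)^{1/s_i}$. Thus $\mathbb E(T_i/\lambda)^{s_i}\le\zeta/(2N)$. The inequality $(v-1)_+^p\le v^{s_i}$ gives the second claim. ∎

**Lemma 2 (Block corrector).** *There are $\mathcal F_j$-measurable random fields $V_j$ and variables $X_j=X_j^-+X_j^+\ge S_j$ with the following properties. The $X_j^\pm$ are fixed nonnegative functions of $(Z_{j\tau-1},\dots,Z_{(j+1)\tau-1})$.*

1. *For all $x$, $\ \mathbb E[\Xi_j(x)+V_{j+1}(x)\mid\mathcal F_j]=V_j(x)$.*
2. *Each $F\in\{\Xi_j,V_j,V_{j+1}\}$ is $CX_j$-Lipschitz and satisfies $\|F(x)\|\le CX_jR(x)$.*
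3. *$X_j^-\le C\lambda$, $\ \mathbb E(X_j^-)^2\le C\lambda^2u/N$, and $\ \mathbb E(X_j^+)^p\le C\lambda^p\zeta/N$.*

*Proof.* Let $\Pi$ be the stationary law of a block. Let $Q_i(z,\cdot)$ be the law of $(Z_{i\tau+1},\dots,Z_{(i+1)\tau})$ given $Z_0=z$. The measure $|Q_i(z,\cdot)-\Pi|$ has mass at most $2^{1-i}$ and is dominated by $Q_i(z,\cdot)+\Pi$. For a block function $T\ge0$ and $q>1$, Hölder's inequality gives
$$\sum_{i\ge0}\int T\,d|Q_i(z,\cdot)-\Pi|\le W_qT(z):=\sum_{i\ge0}2^{(1-i)/q'}\big(Q_iT^q(z)+\Pi T^q\big)^{1/q}.\tag{11}$$
Clearly $\sup W_qT\le C_q\sup T$. By stationarity and the triangle inequality, $\|W_qT\|_q\le C_q\|T\|_q$.

Regard $S_0$ and $\Xi_0(x)$ as block functions. Let $W^-=W_2(S_0\wedge\lambda)$ and $W^+=W_p((S_0-\lambda)_+)$, and define
$$\begin{aligned}V_j(x)&=\sum_{i\ge0}\big(Q_i\Xi_0(x)\big)(Z_{j\tau-1}),\\ X_j^-&=S_j\wedge\lambda+W^-(Z_{j\tau-1})+W^-(Z_{(j+1)\tau-1}),\\ X_j^+&=(S_j-\lambda)_++W^+(Z_{j\tau-1})+W^+(Z_{(j+1)\tau-1}).\end{aligned}$$
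Assumption 3 gives $\Pi\Xi_0(x)=0$, $\|\Xi_0(x)\|\le CS_0R(x)$ and $\|\Xi_0(x)-\Xi_0(y)\|\le L_gS_0\|x-y\|$. Hence (11) proves property 2 and shows that the series converges for all $x$ outside one null set. Property 1 follows from the Markov property and dominated convergence. Property 3 follows from Lemma 1. ∎

**Lemma 3 (Concentration over an epoch).** *For $j\in I$, let $d_j$ be $\mathcal F_{j+1}$-measurable, with $\mathbb E[d_j\mid\mathcal F_j]=0$ and $|d_j|\le X_j$. With probability at least $1-4\zeta$,*
$$\max_{j\in I}X_j\le C\lambda,\qquad\sum_{j\in I}X_j^2\le C\lambda^2u,\qquad\max_l\sum_{j\in I,\,j\le l}d_j\le C\lambda u.$$

*Proof.* Rescale so that $\lambda=1$, and let $C_1$ bound $X_j^-$.

**Bounded parts.** Put
$$v_j=\mathbb E[(X_j^-)^2\mid\mathcal F_j],\qquad T_j=\frac{(X_j^-)^2+v_j}{2C_1^2}\in[0,1],\qquad m=\mathbb ET_j\le Cu/N.$$
Mixing gives $\mathbb E[T_j\mid\mathcal F_l]\le m+2^{-(j-l)}$ for $l\le j$. Split $I$ into at most $Nm+1$ consecutive segments of length at most $\lceil1/m\rceil$. Within a segment, $\mathbb E[\sum_{j\ge l}T_j\mid\mathcal F_l]\le4$.

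We now use Khas'minskii's argument. The sum $\Sigma$ over a segment satisfies
$$\Sigma^b\le b!\sum_{j_1\le\dots\le j_b}T_{j_1}\cdots T_{j_b}.$$
Given $\mathcal F_{j_{b-1}+1}$, the innermost sum has mean at most $1+4$. By iteration, the $b$-th moment of $\Sigma$ given the earlier segments is at most $b!\,5^b$. The conditional mean of $e^{\Sigma/10}$ is therefore at most $2$. It follows that $\mathbb E\exp(\sum_IT_j/10)\le2^{Nm+1}$. Hence, except with probability $\zeta$,
$$\sum_{j\in I}\big((X_j^-)^2+v_j\big)\le Cu.\tag{12}$$

**Unbounded parts.** By Markov's inequality, $\sum_I(X_j^+)^p\le C$ except with probability $\zeta$. Since $p\le2$, this and (12) prove the first two claims.

**Martingale.** Let $d_j^-$ be the projection of $d_j$ onto $[-X_j^-,X_j^-]$, and let $d_j^+=d_j-d_j^-$. Then $|d_j^\pm|\le X_j^\pm$. Subtracting conditional means gives $d_j=\bar d_j^-+\bar d_j^+$.

The variable $\bar d_j^-$ is centered and bounded by $2C_1$, so $\mathbb E[e^{\bar d_j^-}\mid\mathcal F_j]\le e^{Cv_j}$. By Ville's inequality, its partial sums are at most $u+C\sum_Iv_j$, except with probability $\zeta$.

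For martingale differences $b_j$ and $p\in[1,2]$, the von Bahr–Esseen inequality [15] states that $\mathbb E|\sum b_j|^p\le2\sum\mathbb E|b_j|^p$. It gives $\mathbb E|\sum_I\bar d_j^+|^p\le C\zeta$. By Doob's inequality, the partial sums of $\bar d_j^+$ are at most $C$, except with probability $\zeta$. Together with (12), these bounds prove the third claim. ∎

Let $\omega_j=(n_j/N)^4$, and define
$$Y_j=\omega_j\big(\Delta(y_j)-\eta_j\langle\nabla f(y_j),V_j(y_j)\rangle\big),\qquad M_j=\Xi_j(y_j)+V_{j+1}(y_j)-V_j(y_j).$$
By Lemma 2, $M_j$ has conditional mean zero given $\mathcal F_j$.

**Lemma 4 (Descent over a block).** *Let $j\in I$, suppose $X_j\le N$, and put $\theta_j=X_jR(y_j)/N$. Then $\|x_t-y_j\|\le C\theta_j$ for $j\tau\le t\le(j+1)\tau$, and*
$$Y_{j+1}\le Y_j-\omega_j\eta_j\langle\nabla f(y_j),M_j\rangle+C\theta_j^2.$$

*Proof.* We have $\|g(x,z)\|\le C\psi(z)R(x)$, and $R$ is Lipschitz. Hence $R(x_{t+1})\le(1+C\alpha_t\psi(Z_t))R(x_t)$. Throughout the block,
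$$R(x_t)\le e^{CS_j/N}R(y_j)\le CR(y_j).$$
Summing the updates proves the movement bound.

The map $g(\cdot,z)$ is $C\psi(z)$-Lipschitz, and $|\alpha_t-\eta_j/\tau|\le a/(\tau N^2)$ in the block. Since $1\le S_j\le X_j$,
$$\big\|y_{j+1}-y_j+\eta_j(\nabla f(y_j)+\Xi_j(y_j))\big\|\le CX_j^2R(y_j)/N^2.$$
Smoothness and the PL inequality now give
$$\Delta(y_{j+1})\le(1-2\mu\eta_j)\Delta(y_j)-\eta_j\langle\nabla f(y_j),\Xi_j(y_j)\rangle+C\theta_j^2.$$

Because $2\mu a\ge4$, we have $\omega_{j+1}(1-2\mu\eta_j)\le\omega_j$. Also $\omega_{j+1}\le16$, and both $\omega_{j+1}\eta_j$ and $\omega_{j+1}\eta_{j+1}$ are within $C/N^2$ of $\omega_j\eta_j$. Thus
$$\omega_{j+1}\Delta(y_{j+1})\le\omega_j\Delta(y_j)-\omega_j\eta_j\langle\nabla f(y_j),\Xi_j(y_j)\rangle+C\theta_j^2.$$
By the movement bound and Lemma 2,
$$\big|\omega_{j+1}\eta_{j+1}\langle\nabla f(y_{j+1}),V_{j+1}(y_{j+1})\rangle-\omega_j\eta_j\langle\nabla f(y_j),V_{j+1}(y_j)\rangle\big|\le C\theta_j^2.$$
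The last two displays prove the claim. ∎

**Lemma 5 (Contraction over an epoch).** *Let $j_0=\min I$ and $\rho=\sqrt{\Delta(y_{j_0})}$. There is $c>0$ such that, if $\mathcal E\le c$, then with probability at least $1-4\zeta$,*
$$\sqrt{\Delta(y_{j_0+N})}\le\rho/3+C\sigma\mathcal E,$$
*and $\sqrt{\Delta_k}\le C(\rho+\sigma\mathcal E)$ throughout the epoch.*

*Proof.* Let $\Gamma\ge1$ be chosen below, and take $c=1/\Gamma$. Set
$$\ell=\tfrac43\rho+\Gamma\sigma\mathcal E,\qquad w=\mathcal E(\sigma+\ell)\le2\ell/\Gamma.$$
Until $\Gamma$ is fixed, constants do not depend on it.

Let $J$ be the first $j\ge j_0$ with $\omega_j\Delta(y_j)>\ell^2$. This is a stopping time, and $J>j_0$. For $j<J$, we have $\|\nabla f(y_j)\|\le C\ell$ and $R(y_j)\le\sigma+\ell$. Since $\ell$ is $\mathcal F_{j_0}$-measurable, Lemma 3 applies to
$$d_j=-\frac{N\omega_j\eta_j}{C\ell(\sigma+\ell)}\,\langle\nabla f(y_j),M_j\rangle\,\mathbf 1_{\{j<J\}}.$$
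Work on the event of that lemma. Since $\lambda u/N=256\mathcal E$, we have $X_j/N\le C\mathcal E\le1$ when $\Gamma$ is large.

Suppose that $J\le j_0+N$. Summing Lemma 4 gives
$$Y_J\le Y_{j_0}+C\ell w+Cw^2.$$
The movement bound gives $\sqrt{\Delta(y_J)}\le\ell+Cw$. The corrector terms in $Y_{j_0}$ and $Y_J$ are therefore at most $C(\ell+w)w$ in absolute value. Hence
$$\omega_J\Delta(y_J)\le\rho^2+C(\ell+w)w\le\Big(\frac9{16}+\frac C\Gamma\Big)\ell^2.$$
For large $\Gamma$, this contradicts the definition of $J$.

Thus $J>j_0+N$. Since $\omega_{j_0+N}=16$, we obtain $\sqrt{\Delta(y_{j_0+N})}\le\ell/4$, which is the first claim. The movement bound gives $\sqrt{\Delta_k}\le\ell+Cw$ within each block, which is the second. ∎

*Proof of Theorem 2.* Epoch $i\ge0$ begins at $k_i=(2^i-1)K_0$. Apply Lemma 5 with $N=2^iN_0$ and $\zeta=\delta_{k_i}=\delta/(4(i+2)^2)$. The failure probabilities sum to less than $\delta$.

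The sequence $N_k\mathcal E_k$ is nondecreasing, so $\mathcal E_{k_l}\le2^{i-l}\mathcal E_{k_i}$ for $l\le i$. Iterating Lemma 5 and summing a geometric series with ratio $2/3$ gives
$$\sqrt{\Delta_{k_i}}\le3^{-i}\sqrt{\Delta_0}+C\sigma\mathcal E_{k_i}.$$
For $k_i\le k\le k_{i+1}$, we have $\mathcal E_{k_i}\le2\mathcal E_k$ and $9^{-i}\le8(K_0/(k+K_0))^3$. The second claim of Lemma 5 now proves (3). ∎

## Appendix C. Proof of Theorem 3: necessity

**Lemma 6 (One large block).** *Suppose Assumption 2 holds. Let $\varphi\ge0$ satisfy $\|\varphi\|_p\le1$ and $\mathbb P(S(\varphi)\ge\lambda)\ge\gamma$ for some $\lambda\ge6$. Take*
$$f(x)=x^2/2,\qquad g(x,z)=x-\tfrac\sigma2\Big(\varphi(z)-\int\varphi\,d\pi\Big).$$
*This oracle satisfies Assumption 3 with $\nu=L_g=0$. For $a\ge2$ and every integer $N$ with $K_0/\tau\le N\le1/\gamma$,*
$$\mathbb P\Big(\max_{N\tau\le k\le2N\tau}\sqrt{\Delta_k}\ge\frac{\sigma\lambda}{34N}\Big)\ge\frac{N\gamma}6.$$

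*Proof.* The envelope $|\varphi-\int\varphi\,d\pi|/2$ has $L^p$ norm at most one.

Let $B_j$ indicate that the average of $\varphi$ over block $j$ is at least $\lambda$. Put $\bar\gamma=\mathbb EB_j\ge\gamma$ and $B=\sum_{j=N}^{2N-1}B_j$. For $l>j$, mixing gives $\mathbb E[B_l\mid\mathcal F_{j+1}]\le\bar\gamma+2^{-(l-j-1)}$. Thus $\mathbb EB^2\le5N\bar\gamma+(N\bar\gamma)^2$, and Cauchy–Schwarz gives
$$\mathbb P(B>0)\ge\frac{N\bar\gamma}{5+N\bar\gamma}\ge\frac{N\gamma}6.$$

In these blocks, $a/(3N\tau)\le\alpha_t\le a/(N\tau)$. If $B_j=1$, summing (1) over block $j$ gives
$$x_{(j+1)\tau}-x_{j\tau}+\sum_t\alpha_tx_t\ge\frac{\sigma a}{2N}\Big(\frac\lambda3-1\Big)\ge\frac{\sigma a\lambda}{12N}.$$
The left side is at most $(2+a)\max|x_k|\le2a\max|x_k|$, with the maximum over $N\tau\le k\le2N\tau$. Since $\sqrt{\Delta_k}=|x_k|/\sqrt2$, the claim follows. ∎

*Proof of Theorem 3.* Fix $A$ and let $\varphi=\pi(A)^{-1/p}\mathbf 1_A$. For $\gamma\in(0,1]$, define
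$$q(\gamma)=\max\{v:\mathbb P(S(\varphi)\ge v)\ge\gamma\},\qquad N=\Big\lceil C_1\kappa\log^{10}(e/\gamma)\,\frac{\Psi(\gamma)}\gamma\Big\rceil,$$
where $C_1$ is a large constant. We claim that $q(\gamma)\le C_2N$, with $C_2$ depending only on $c,C$.

If $N\gamma>1$, Markov's inequality gives $q(\gamma)\le1/\gamma<N$.

Otherwise, take $K_0=N\tau$ and $\delta=N\gamma/7$. Then $\Lambda_0\le3\log(e/\gamma)$ and $\Psi(\delta/N)/\delta\le7\Psi(\gamma)/(N\gamma)$. Since $\Psi(\gamma)/\gamma\ge\kappa\ge1$, (5) gives $\sup_k\mathcal E_k\le c$ for a suitable $C_1=C_1(c,p)$. The assumed guarantee then yields $\sup_k\sqrt{\Delta_k}\le c\sqrt C$ with probability at least $1-N\gamma/7$.

If $q(\gamma)\ge6$, this event intersects the event in Lemma 6, which has probability at least $N\gamma/6$. Hence $q(\gamma)\le\max\{6,34c\sqrt C\,N\}$, proving the claim.

Let $t=\operatorname{cap}(A)$. The quantile $q$ vanishes above $t$, so
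$$\pi(A)^{1-1/p}=\mathbb ES(\varphi)=\int_0^tq(\gamma)\,d\gamma\le2C_1C_2\kappa\int_0^t\log^{10}(e/\gamma)\,\Psi(\gamma)\,\frac{d\gamma}\gamma.$$
Since $\Psi(\gamma)\le(\gamma/t)^{1-1/p}\Psi(t)$ for $\gamma\le t$, the integral is at most $C_p\log^{10}(e/t)\Psi(t)$. ∎

## Appendix D. Proofs for diffusive chains

*Proof of Corollary 1.* Replace $D$ by $\max\{D,2p\}>2$. This preserves the hypotheses and the value of $p_*$. It also gives
$$1-\frac1{p_*}=\Big(1-\frac1p\Big)\frac D{D-2}.$$
Count the visits to $A$ in a block, and apply the Markov property at the first one. By (6) and an integral comparison,
$$\begin{aligned}\tau\pi(A)&\le\operatorname{cap}(A)\Big(1+\sum_{t=1}^\tau\min\{1,C_0(\tau/t)^{D/2}\pi(A)\}\Big)\\&\le\operatorname{cap}(A)\big(1+C\tau\pi(A)^{2/D}\big).\end{aligned}$$
Thus either $\pi(A)\le2\operatorname{cap}(A)/\tau$ or
$$\pi(A)^{1-2/D}\le C\operatorname{cap}(A).\tag{13}$$
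Hence (2) holds with
$$(\kappa_1,r_1)=(C,p_*),\qquad(\kappa_2,r_2)=\big((2/\tau)^{1-1/p},\,p\big).$$
Substitution into (4) and (5) gives the rate and the offset. Under the additional mass condition, $1\le C\tau\pi(A)^{2/D}$ for nonempty $A$. Then (13) always holds, and we may take $\kappa_2=0$. ∎

*Proof of Corollary 2.* We use two standard estimates for the lazy walk [16]. First, $\tau=\lceil C_Dn^2\rceil$ is a valid mixing time. Second, $P^t(z,y)\le C_D't^{-D/2}$ for $1\le t\le\tau$. Every state has mass $n^{-D}\asymp\tau^{-D/2}$, so Corollary 1 applies with its last terms deleted. The table follows because $p_*\ge2$ exactly when $p\ge2D/(D+2)$.

For the lower bound, let $p<D/2$. Let $A'\subset A$ be concentric sup-norm balls of radii $b$ and $2b$, where $b\ge1$ is an integer and $b/n$ is small. By stationarity, a union bound and (13), the walk visits $A'$ among its first $\lceil\tau/2\rceil$ positions with probability at least
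$$\tfrac12\operatorname{cap}(A')\gtrsim(b/n)^{D-2}.$$
By Kolmogorov's maximal inequality, it then stays in $A$ for another $\lfloor b^2/2\rfloor$ steps with probability at least $1/2$. These steps fit in the block because $b/n$ is small. For $\varphi=\pi(A)^{-1/p}\mathbf 1_A$, it follows that
$$\mathbb P\big(S(\varphi)\ge c_1(b/n)^{2-D/p}\big)\ge c_1(b/n)^{D-2}.$$

Choose the least $b\ge1$ for which the right side is at least $\gamma:=6\delta/N$. Since $\delta/N\ge n^{2-D}$, we have $(b/n)^{D-2}\asymp\delta/N$. In particular, $b/n$ is small when $\delta/N\le c$. The identity $(D/p-2)/(D-2)=1/p_*$ gives
$$\lambda:=c_1(b/n)^{2-D/p}\asymp(N/\delta)^{1/p_*},$$
and $\lambda\ge6$ for small $c$. Finally, $N\gamma=6\delta\le1$, so Lemma 6 proves (8). ∎
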